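# LOCALIZING CORRELATED SOURCES UNDER A SPARK CONDITION: BEATING EXHAUSTIVE SEARCH BY SUBSPACE HASHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that $k$ fixed-orientation sources on a grid of $n$ voxels produce EEG/MEG data of rank $r<k$. They are identifiable if any $2k-r+1$ voxels have independent lead fields. Guaranteed localization, however, has required a joint scan over $c=k-r+1$ voxels, which costs $n^c$, or $n^{c-1}$ for scalar sources. This paper shows that independence also shortens the search when $c$ is fixed and the data and each voxel's lead field have size $n^{o(1)}$. For noiseless rational data, the uniqueness condition alone lowers the exponent to $c-\Omega(\log c)$ for large $c$. If any $s$ voxels are independent and $s-k\to\infty$, however slowly, the exponent tends to $\lceil c/2\rceil$. A coherent dipole pair is then found in almost linear time. No incoherence or randomness is assumed. A randomized variant handles real data with small noise, with explicit dependence on the conditioning.

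***Index Terms***— EEG/MEG source imaging, correlated sources, joint sparse recovery, spark, meet in the middle

## 1. INTRODUCTION

EEG/MEG source imaging estimates a few active locations from $N$ snapshots recorded at $m$ sensors. The measurement model is

$$Y=AX_*+E,\qquad A=[A_1,\dots,A_n], \tag{1}$$

where $A_i\in\mathbb R^{m\times b}$ is the lead field of voxel $i$. Here $b=1$ for scalar sources, and $b=2$ or $3$ for dipoles of unknown orientation. The block $X_*^i\in\mathbb R^{b\times N}$ is nonzero exactly for $i$ in a set $S$ of size $k$. Put

$$r=\operatorname{rank}X_*,\qquad d=\sum_{i\in S}\operatorname{rank}X_*^i-r,\qquad c=\min\{k,d+1\}.$$

If the orientations do not change in time, then $c=k-r+1$. The case $c=1$ is solved by MUSIC, so we assume $c\ge2$.

Our structural assumption is that, for some $\sigma>0$ and some $s\ge k+c$,

$$\|Az\|\ge\sigma\|z\|\quad\text{whenever } z \text{ has at most } s \text{ nonzero blocks.} \tag{2}$$

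This is the spark condition $\delta_s^L(A)<1$. It implies $bs\le m$, and it allows neighboring voxels to be arbitrarily coherent.

Yoo, Kim, Im and Ye [1] showed that, under (2) with $s=2k-r+1$, the support minimizes a certain rank. They then replaced the rank by a non-convex $\log|\cdot|$ penalty and minimized it locally. Condition (2) serves there to make the answer unique. We ask whether it also makes the exact answer cheaper to compute, for every lead field and every source. The main cost is the power of $n$, since grids are far larger than sensor arrays: the simulation in [1] has $n=24220$ and $m=151$.

We prove that it does. After the signal subspace is projected out, a coherent group of sources splits into two halves whose spans intersect. Condition (2) allows a change of coordinates in which the candidate spans are well spread, and intersecting spans can then be matched by hashing.

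## 2. SUBSPACE HASHING

### 2.1. The Rank Criterion: A Review

Let $b=1$, $E=0$ and $R(Q)=R^\perp(Y)$. By [1, Theorem 2.1], treated further in [2], $S$ is the minimizer of $\operatorname{rank}(Q^*A_I)$ over $|I|=k$. Once $k-r$ correct indices are known, one more scan finds the others [3, 4]. Trying all choices costs $n^c$, as does the multi-dipole scan for synchronous sources [5].

For scalar sources, one factor of $n$ is saved by sorting projected columns to detect parallel pairs. For $r=1$, Cardinal and Ooms [6] obtain this exponent even for approximate regression in fixed dimension. Improving it for unrestricted dictionaries would improve affine degeneracy testing [7]. Information set decoding [8] gains powers of $m$, but not of $n$. Meet in the middle [9] reaches the exponent $\lceil k/2\rceil$, but needs amplitudes from a small known alphabet [10]. To our knowledge, no exponent below $c-1$ was known under (2) for arbitrary amplitudes.

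Our construction borrows several ideas:

- Spreading vectors by a linear map is due to Forster [11], and was applied repeatedly for point location in [12].
- Data-dependent trees of Gaussian filters come from near neighbor search [13].
- The lattice step in Section 3.2 is modeled on Langton's semistable reduction [14].
- Iteration (6) is a subspace version of the regularized Tyler iteration [15].
- Splitting on frequent indices follows the sunflower argument [16].

### 2.2. The Search Algorithm

The algorithm is given $k,c,s$ and an integer $1\le h\le c/2$. Set

$$q=\lfloor (s-k)/h\rfloor,\qquad a=bh,\qquad \Delta=2sq^2 .$$

All matrix norms are spectral. For a noise bound $\eta\ge\|E\|$ and an index set $K$, let

$$P_K=\eta\,(\eta^2\mathrm{Id}+YY^*+A_KA_K^*)^{-1/2}.$$

For $\eta=0$, let $P_K$ be the limit, which is the projector onto $R^\perp([Y,A_K])$. In both cases

$$\|P_Kx\|^2=\min_{w,u}\ \|x-Yw-A_Ku\|^2+\eta^2\big(\|w\|^2+\|u\|^2\big). \tag{3}$$

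The algorithm enlarges a set $F\subset S$, initially empty, until $|F|=k$. To **test** disjoint sets $K\supset F$ and $J$, it checks whether $\sigma_{\min}(P_KA_J)\le\theta$. If so, it takes a corresponding right singular vector and adds the index of its largest block to $F$. We use $\theta=0$ if $\eta=0$, and $\theta=\sigma/(2\sqrt h)$ otherwise.

A **pass** builds one tree for each set $G$ of at most $c-2h$ indices. A node holds a set $K$, a budget $M$, and a nonempty list of at most $M$ equally large sets disjoint from $K$. The root has $K=F\cup G$ and $M=n^h$, and lists all $h$-sets disjoint from $K$. A node whose list is $\{\emptyset\}$ is a leaf. At any other node, write $U_I=R(P_KA_I)$ and proceed as follows.

1. An index is *heavy* if it lies in more than $M/\Delta$ listed sets. A set whose smallest heavy index is $i$ moves, with $i$ deleted, to a child with set $K\cup\{i\}$ and budget $M$.
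2. The remaining sets are *light*. A light set $I$ is copied to one child for each label in a finite set $H(U_I)$. These children keep $K$ and have budget $M/f$.

Every $h$-set $J$ disjoint from $F\cup G$ is then sent down the tree as a query. At each node it reaches, $(K,J)$ is tested. It continues to all heavy children with $i\notin J$, and to the children whose labels lie in $H(U_J)$. A pass ends as soon as a test succeeds, and passes are repeated.

The labeling $H$ is built afresh at each node. We call it a **$(\rho,f,\mu,p)$-hash** if the following hold for fixed subspaces $U,V$ of dimension at most $a$.

- **(H1)** $\mathbb E|H(V)|\le\rho$.
- **(H2)** Each label is given to at most $M/f$ light sets.
- **(H3)** If $u\in U$, $0\ne v\in V$ and $\|u-v\|\le\mu\|v\|$, then $H(U)\cap H(V)\ne\emptyset$ with probability at least $p$.

The construction of $H$ may give up, in which case the light sets are discarded. We will show that this never happens when $G\subset S$.

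### 2.3. Theoretical Result on Running Time

**Theorem 2.1** *Let $A$ and $Y=AX_*$ be rational, and let $\tau$ bound the bit length of $Y$ and of each block $A_i$. Assume (2) with $s\ge k+c$, and let $1\le h\le c/2$ satisfy $q\ge3$. Then $S$ can be found deterministically in $n^{e_h}(m\log n)^{O(h)}\tau^{O(1)}$ bit operations, where*

$$e_h=c-h+h\,\frac{\log(2^{bh}-1)}{\log(q-1)} . \tag{4}$$

**Corollary 2.2** *For noiseless rational data satisfying (2), let $c$ be fixed and $\tau=n^{o(1)}$.*

1. *If $s=k+c$ and $c$ is large, the time is $n^{e+o(1)}$ with $e\le c-(1-\varepsilon_c)\frac{\log_2c}{4b}$, where $\varepsilon_c\to0$ as $c\to\infty$.*
2. *If $s-k\to\infty$, the time is $n^{\lceil c/2\rceil+o(1)}$.*

Both parts follow from $e_h\le c-h+bh^2/\log_2(q-1)$. For the first, take $h=\lfloor(\log_2c)/(2b)\rfloor$, so that $\log_2(q-1)\sim\log_2c$. For the second, take $h=\lfloor c/2\rfloor$.

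For scalar sources, part 1 uses exactly the hypothesis of [1, Theorem 2.1]. Part 2 matches the exponent that meet in the middle attains when the amplitudes are known.

Gains also appear at moderate sizes. For $b=1$, the choice $h=2$ beats $c-1$ whenever $c\ge4$ and $s-k\ge22$. The table evaluates (4) for $r=1$ and $m=151$, assuming (2) with $s=\lfloor m/b\rfloor$.

| Coherent sources | $h$ | Exponent of scan or sort | Exponent (4), rounded up |
|---|---|---|---|
| two dipoles, $b=3$ | 1 | 2 | 1.51 |
| two dipoles, $b=2$ | 1 | 2 | 1.26 |
| four scalar sources | 2 | 3 | 2.52 |

These are exponents and not timings, and the suppressed factors are large. For the 17-electrode phantom of [1], (4) gives no gain.

### 2.4. Extension to Real and Noisy Data

Theorem 2.1 uses parity and is therefore sensitive to any perturbation. A Euclidean hash avoids this. We now count operations on real numbers, allowing Gaussian samples and charging $m^{O(1)}$ for an $m\times m$ eigendecomposition.

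**Theorem 2.3** *There is an absolute constant $C$ with the following property. Assume (2) with $s\ge k+c$, and let $1\le h\le c/2$ satisfy $\ln q\ge Ca$. Suppose that $\|A_i\|\le1$ for all $i$, that $\|X_*\|\le1$, and that $\sigma_r(X_*)\ge\xi$ and $\|X_*^i\|\ge\xi$ for all $i\in S$, where $\xi>0$. Suppose also that*

$$\|E\|\le\eta:=\xi\,(\sigma/m)^{C\log m/\log q}. \tag{5}$$

*Given $\sigma$ and $\xi$, a randomized algorithm returns $S$ with probability one. Its expected number of operations is*

$$O(m^2N)+n^{c-h+h\alpha}(m\log n)^{O(h)}\log\frac2\sigma,\qquad \alpha=C\,\frac{a}{\ln q}\,\ln\frac{\ln q}{a}.$$

For fixed $c$ and $h=\lfloor c/2\rfloor$, the exponent again tends to $\lceil c/2\rceil$ as $s-k\to\infty$. The conditioning enters the time only through $\log(2/\sigma)$. The tolerated noise is polynomial in $\sigma/m$ when $q\ge m^{\Omega(1)}$.

## 3. PROOFS

### 3.1. Analysis of the Search

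If $\eta>0$, we use the normalization of Theorem 2.3. If $\eta=0$, no normalization is needed, and $\xi>0$ is any lower bound on $\sigma_r(X_*)$ and on $\|X_*^i\|$ for $i\in S$. Superscripts select blocks of a vector.

**Lemma 3.1**

1. *If $J\cap K=\emptyset$ and $|S\cup K\cup J|\le s$, then $\|P_KA_Jz\|\ge\sigma\|z^{J\setminus S}\|/\sqrt2$ for all $z$.*
2. *For each $F\subsetneq S$, there is a vector $x$ supported in $S$ with at most $c$ nonzero blocks outside $F$, one of which has norm at least $\xi/\sqrt c$. It satisfies $\|P_K\sum_{i\notin K}A_ix^i\|\le\sqrt3\,\eta$ for every $K$.*

*Proof.* (1) Extend vectors by zero. For all $w,u$, condition (2) gives

$$\|A_Jz-Yw-A_Ku\|+\eta\|w\|\ge\|A(z-X_*w-u)\|\ge\sigma\|z^{J\setminus S}\| .$$

Now square and use (3).

(2) Choose a basis of the row space of each $X_*^i$, and call these $d+r$ vectors time courses. We take $x=X_*w$ for a unit vector $w$.

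If $F$ carries at most $r-1$ time courses, choose $w$ in the row space of $X_*$ orthogonal to $r-1$ time courses, including all those of $F$. Then $\|x\|\ge\xi$, $x^F=0$, and $x$ has at most $\min\{k,d+1\}=c$ nonzero blocks.

Otherwise $S\setminus F$ carries at most $d$ time courses, so $|S\setminus F|\le c$. Take $w$ to be a top right singular vector of some $X_*^i$ with $i\in S\setminus F$.

In either case $\sum_{i\notin K}A_ix^i-Yw+A_Kx^K=-Ew$, and (3) gives the last claim. ∎

**Lemma 3.2** *Let $G\subset S$. At every non-leaf node, all but at most $M/(2q^2)$ of the light sets can be divided into at most $M/q$ groups, each consisting of $q$ pairwise disjoint sets, such that*

$$\|P_KAz\|\ge\sigma\|z\|/\sqrt2$$

*for every $z$ supported on the union of a group. In particular, the subspaces $U_I$ of a group are independent.*

*Proof.* From the light sets that avoid $S$, remove groups of $q$ disjoint sets for as long as possible. Among the remaining sets that avoid $S$, a maximal disjoint family has fewer than $q$ members. Hence every ungrouped light set meets a fixed set of at most $k+qh\le s$ indices. Each index lies in at most $M/\Delta$ light sets, so at most $sM/\Delta=M/(2q^2)$ sets are ungrouped.

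If the listed sets have size $j$, then $|K\setminus S|\le h-j$. Thus $S$, $K$ and a group together contain at most $k+h-j+qj\le s$ indices, and Lemma 3.1(1) applies. ∎

The groups are used only in the analysis.

**Lemma 3.3** *Suppose that the hash construction either gives up or returns a $(\rho,f,\mu,p)$-hash, where $\rho\ge1$, $2\le f\le\Delta$, $\mu\le1$ and $\sqrt{3c}\,\eta\le\mu\theta\xi$. Suppose that it never gives up when $G\subset S$. Then the algorithm returns $S$, and the expected number of visits of listed sets and queries to nodes is at most*

$$n^{\,c-h+h\log(\rho/p)/\log f}\,(m\log n)^{O(h)} .$$

*Proof. Soundness.* Every test has $|S\cup K\cup J|\le k+c\le s$. If it succeeds with a unit vector $z$, Lemma 3.1(1) gives $\|z^{J\setminus S}\|\le\sqrt2\,\theta/\sigma<1/\sqrt h$. The largest block of $z$ has norm at least $1/\sqrt h$, so its index lies in $S\setminus F$.

*Cost of a pass.* A node with $M<\Delta$ has no light sets. Since $f\le\Delta$, a path therefore contains at most $D=h\log n/\log f$ hash steps. It also contains at most $h$ heavy steps.

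From a node, a listed set or query enters at most $h\Delta$ heavy children and, in conditional expectation, at most $\rho$ hash children. Its expected number of visits is thus at most

$$\sum_{i\le h}\sum_{j\le D}\binom{i+j}{i}(h\Delta)^i\rho^j\le\rho^D(m\log n)^{O(h)} .$$

There are at most $(c+1)n^{c-2h}$ trees, each with at most $2n^h$ listed sets and queries.

*Success of a pass.* Take $x$ from Lemma 3.1(2). Cover its support outside $F$ by disjoint sets $G,I,J$ avoiding $F$, with $G\subset S$, $|G|\le c-2h$, $|I|=|J|=h$ and $\|x^J\|\ge\xi/\sqrt c$. If necessary, pad $I$ and $J$ with indices outside $S$.

Consider a node in the tree of $G$ that is reached both by the query $J$ and by the remainder $I\setminus K$ of $I$. The vectors

$$u=P_KA_{I\setminus K}\,x^{I\setminus K},\qquad v=-P_KA_J\,x^J$$

satisfy $\|u-v\|\le\sqrt3\,\eta$. At a leaf we have $u=0$, so $\|v\|\le\theta\|x^J\|$ and the test succeeds.

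If the test fails at another node, then $\|v\|>\theta\xi/\sqrt c$. Hence $v\ne0$ and $\|u-v\|\le\mu\|v\|$. If $I\setminus K$ has a heavy index, the query follows it to its child. Otherwise, by (H3), the two enter a common child with conditional probability at least $p$.

A pass therefore succeeds with probability at least $p^D$. Passes with the same $F$ are independent and identically distributed, so Wald's identity bounds the expected cost of each of the $k$ enlargements of $F$. Finally, $(\rho/p)^D=n^{h\log(\rho/p)/\log f}$. ∎

### 3.2. Proof of Theorem 2.1

Take $\eta=0$, so that all subspaces involved are rational. For a full-rank lattice $\Lambda\subset\mathbb Q^m$, let $H(V)$ be the set of nonzero classes of $\Lambda/2\Lambda$ that have a representative in $V$.

The group $V\cap\Lambda$ is free of rank $\dim V$, so $|H(V)|\le2^a-1$. If $U\cap V\neq0$, this rational subspace contains a vector of $\Lambda\setminus2\Lambda$, and so $H(U)\cap H(V)\ne\emptyset$. Thus every lattice gives (H1) and (H3) with $\rho=2^a-1$, $\mu=0$ and $p=1$.

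To obtain (H2) with $f=q-1$, start from $\Lambda=\mathbb Z^m$. While the class of some $w\in\Lambda$ is a label of more than $M/(q-1)$ light sets, replace $\Lambda$ by

$$\Lambda'=\Lambda\cup(\Lambda+w/2).$$

For any subspace $V$, the index $[V\cap\Lambda':V\cap\Lambda]$ equals $2$ if $V$ meets $w+2\Lambda$, and equals $1$ otherwise.

Suppose $G\subset S$. For a group from Lemma 3.2, with subspaces $U_1,\dots,U_q$ and direct sum $W$, define the positive integer

$$\iota(\Lambda)=\Big[\,W\cap\Lambda:\ \bigoplus_{i=1}^q(U_i\cap\Lambda)\Big].$$

If $j$ members of the group carry the label of $w$, then passing to $\Lambda'$ enlarges the direct sum by index $2^j$. It enlarges $W\cap\Lambda$ by index at most $2$. Hence

$$\log_2\iota(\Lambda')\le\log_2\iota(\Lambda)+1-j .$$

Since $M/(q-1)\ge M/q+M/q^2$, more than $M/q+M/(2q^2)$ grouped sets carry the label. There are at most $M/q$ groups. The nonnegative sum of $\log_2\iota$ over all groups therefore drops by more than $M/(2q^2)$ at each step.

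Initially $\iota\le\det(B^*B)^{1/2}$, where $B$ consists of the columns of $P_KA$ indexed by the group, with denominators cleared. By Cramer's rule and Hadamard's inequality, $\log_2\iota\le\tau_1$ for a fixed polynomial $\tau_1$ in $\tau$. The loop thus ends within $2q\tau_1$ steps. For arbitrary $G$, we give up after that many steps.

After $j$ steps, $\mathbb Z^m\subset\Lambda\subset2^{-j}\mathbb Z^m$. Bases of $\Lambda$ and $V\cap\Lambda$ are therefore computable in time $\tau^{O(1)}$, because the Hermite normal form and its transformation matrix are computable in polynomial time [17]. Each visit costs $2^a(\tau\log n)^{O(1)}$, including its share of the construction. Lemma 3.3 now gives (4), and no randomness is used. ∎

### 3.3. Proof of Theorem 2.3

Here $\eta>0$, so each $B_I=P_KA_I$ has full column rank. Sums over $I$ run over the light sets of the node. Taking $C$ large, we may assume $q\ge4096$.

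**Step 1: spreading the subspaces.** Starting from $\Sigma_0=\mathrm{Id}$, iterate

$$\Sigma_{j+1}=\mathrm{Id}+\frac{\sqrt q}{M}\sum_I B_I\,(B_I^*\Sigma_j^{-1}B_I)^{-1}B_I^* . \tag{6}$$

This is an analogue of the matrix $Q^*A\Gamma A^*Q+\epsilon I$ in [1], with weights chosen to spread the candidates rather than to fit the data.

The update is monotone in the positive semidefinite order and $\Sigma_1\succeq\Sigma_0$, so $\Sigma_{j+1}\succeq\Sigma_j$ for all $j$. Let $T=\Sigma_j^{-1/2}$, and let $\Pi_I$ be the orthogonal projector onto $TU_I$. Then

$$T\Sigma_{j+1}T=T^2+\frac{\sqrt q}{M}\sum_I\Pi_I\ \succeq\ \mathrm{Id}. \tag{7}$$

Stop at the first $j$ with $\Sigma_{j+1}\preceq2\Sigma_j$. At that point

$$\sum_I\Pi_I\preceq\frac{2M}{\sqrt q}\,\mathrm{Id}. \tag{8}$$

Put

$$\kappa=2m^2/\sigma^2,\qquad \ell=\lfloor3\log m/\log q\rfloor+1,\qquad \beta=2\kappa^\ell,$$

and give up if $\|\Sigma_j\|>\beta$. Every non-final iteration at least doubles the determinant, so there are $O(m\log\beta)$ iterations.

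**Step 2: the construction does not give up when $G\subset S$.** Fix $j$, and let $\nu(\lambda)$ count the eigenvalues of $\Sigma_j$ that exceed $\lambda$. Suppose $\lambda\ge2$ and $\nu=\nu(\lambda)\ge1$, and let $\Pi$ project onto the corresponding eigenvectors. By (7),

$$\sum_I\operatorname{Tr}(\Pi_I\Pi)\ge\frac{\nu M}{2\sqrt q}. \tag{9}$$

Define $U_I'\subset U_I$ so that $TU_I'$ is spanned by the eigenvectors of $\Pi_I\Pi\,\Pi_I$ with eigenvalue at least $1/(aq)$. Then

$$\operatorname{Tr}(\Pi_I\Pi)\le\dim U_I'+1/q .$$

Moreover, every $x\in U_I'$ satisfies

$$\|x\|^2=(Tx)^*\Sigma_j(Tx)\ge\frac{\lambda}{aq}\|Tx\|^2 .$$

Consider a group from Lemma 3.2 and a nonzero sum $x=\sum x_I$ over its members, with $x_I=B_Iz_I\in U_I'$. Using $\|B_I\|^2\le h$ and $hq\le aq<m$, we get

$$\|Tx\|^2\le q\sum\|Tx_I\|^2\le\frac{ahq^2}{\lambda}\sum\|z_I\|^2\le\frac{2ahq^2}{\lambda\sigma^2}\|x\|^2<\frac\kappa\lambda\|x\|^2 .$$

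The subspaces of the group are independent. By the Courant–Fischer theorem, the sum of $\dim U_I'$ over the group is at most $\nu(\lambda/\kappa)$. Each ungrouped set contributes at most $\nu$ to (9). Hence

$$\frac{\nu M}{2\sqrt q}\le\frac Mq\,\nu(\lambda/\kappa)+\frac Mq+\frac{\nu M}{2q^2},$$

which gives

$$\nu(\lambda/\kappa)\ge(\sqrt q/2-2)\,\nu(\lambda)\ge q^{1/3}\nu(\lambda).$$

If $\|\Sigma_j\|>\beta$, then $\ell$ applications yield $\nu(2)\ge q^{\ell/3}>m$, which is impossible.

**Step 3: labels.** Suppose that Step 1 has stopped without giving up. Let $t^2=3\ln q$, draw $L=\lceil108\,t\,e^{t^2/2}\rceil$ independent standard Gaussian vectors $g_l$, and set

$$H(V)=\{\,l:\ \|\Pi_{TV}\,g_l\|\ge t\,\},$$

where $\Pi_{TV}$ projects onto $TV$. Put $\zeta=(et^2/a)^{a/2}$. Since $t^2\ge a\ge1$, we have $\zeta\ge\max\{a,t\}$.

We use the Chernoff bound $\mathbb P(\chi_j^2\ge y)\le(ey/j)^{j/2}e^{-y/2}$ for $y\ge j$. It shows that $\mathbb P(l\in H(V))\le\zeta e^{-t^2/2}$, so

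$$\mathbb E|H(V)|=O(\zeta^2).$$

Call $I,I'$ *close* if $\|\Pi_I\Pi_{I'}\|>1/2$. Then $\operatorname{Tr}(\Pi_I\Pi_{I'})>1/4$, so by (8) each $I$ has at most $8aM/\sqrt q$ close partners. For a pair that is not close, $\Pi_I+\Pi_{I'}$ has rank at most $2a$ and norm at most $3/2$. Such a pair shares the label $l$ with probability at most

$$\mathbb P(\chi^2_{2a}\ge4t^2/3)\le\zeta^2e^{-2t^2/3}.$$

Let $n_l$ be the number of light sets with label $l$. Since $e^{-t^2/6}=q^{-1/2}$,

$$\mathbb E\sum_l n_l^2\le LM^2\Big(\frac{8a}{\sqrt q}\,\zeta e^{-t^2/2}+\zeta^2e^{-2t^2/3}\Big)=O\big(\zeta^3M^2q^{-1/2}\big).$$

We have $\ln\zeta=\frac a2\ln(3e\ln q/a)$ and $\ln q\ge Ca$. For $C$ large, the last expectation is therefore at most $\frac12M^2q^{-1/4}$. By Markov's inequality, (H2) holds with $f=q^{1/8}$ with probability at least $1/2$. We redraw until it holds. This conditioning at most doubles any probability or nonnegative expectation, so (H1) holds with $\rho=O(\zeta^2)$.

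**Step 4: nearly intersecting subspaces share a label.** Let $\mu=1/(t\sqrt\beta)$, and let $u,v$ be as in (H3). The singular values of $T$ lie in $[\beta^{-1/2},1]$, so $\|Tu-Tv\|\le\|Tv\|/t$. The unit vectors along $Tu$ and $Tv$ thus satisfy

$$\hat u=\cos\varphi\,\hat v+\sin\varphi\,\hat w,$$

where $\hat w\perp\hat v$ is a unit vector, $\cos\varphi>0$ and $0\le\sin\varphi\le1/t$. If $\langle g_l,\hat v\rangle\ge t$ and $\langle g_l,\hat w\rangle\ge1$, then

$$\langle g_l,\hat u\rangle\ge t-t\sin^2\varphi+\sin\varphi\ge t,$$

and $l$ is a common label.

These two events are independent. Their probabilities are at least $e^{-t^2/2}/(2t\sqrt{2\pi})$ and $1/7$, so both occur with probability at least $e^{-t^2/2}/(36t)$. All $L$ vectors fail with probability at most $e^{-3}$, or at most $2e^{-3}$ after conditioning. Hence (H3) holds with $p=1/2$.

**Step 5: conclusion.** Lemma 3.3 requires $\eta\le\sigma\xi/(2t\sqrt{3hc\beta})$. This follows from (5) for $C$ large, because $\sigma\le1$ and $\ell\le4\log m/\log q$. Once $YY^*$ is formed, each visit costs $(m\log n)^{O(1)}\log(2/\sigma)$ in expectation. Finally,

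$$\frac{\log(\rho/p)}{\log f}=O\!\left(\frac{\ln\zeta}{\ln q}\right)=O\!\left(\frac a{\ln q}\ln\frac{\ln q}a\right),$$

and Lemma 3.3 gives the stated bound. ∎

## 4. CONCLUSIONS

The independence condition that makes correlated sources identifiable also reduces the cost of finding them on large grids. For noiseless rational data and a fixed, large $c$, the bare uniqueness condition removes $\Omega(\log c)$ from the exponent. An unbounded surplus $s-k$ brings the exponent to $\lceil c/2\rceil$ for every fixed $c$, and this persists for real data under the noise bound (5).

The results are asymptotic, and no lower bound or practical speed-up is claimed. To come within $\varepsilon$ of $\lceil c/2\rceil$, (4) needs a surplus exponential in $c^2/\varepsilon$. The noise bound involves the restricted singular value of order $s$, which can be very small for physical lead fields. It remains open whether the uniqueness condition alone permits a constant-factor reduction of the exponent.
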